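# FLUCTUATIONS ACROSS THE PHASE TRANSITION OF PUNCTURED KERNEL MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines the limiting laws of the dominant eigenvalue and of the eigenvector alignment of the punctured kernel matrix $\frac1pX^{\mathsf T}X\odot B$, where $X=Z+\sqrt n\mu v^{\mathsf T}\in\mathbb R^{p\times n}$ is a rank-one signal in Gaussian noise and $B$ is a Bernoulli mask. Zarrouk, Couillet, Chatelain and Le Bihan found the first-order limits of both quantities, with a threshold $\Gamma$ for $\|\mu\|^2$. Under the same hypotheses, we show that the transition occupies a window of width $n^{-1/3}$, and we obtain the fluctuations in every regime. Below the window, the eigenvalue is Tracy–Widom and the rescaled alignment is an independent chi-square variable. Inside the window, the alignment has order $n^{-1/3}$ and the rescaled pair has a universal joint limit. Above the window, both are Gaussian with explicit variances. The proof shows that the mask acts as additive Gaussian noise down to the scale of individual edge eigenvalues.

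**Index Terms**— Random matrix theory; kernel puncturing; Tracy–Widom law; spectral clustering; PCA.

## 1. INTRODUCTION

Spectral methods on $n$ data vectors require a kernel matrix with $n^2$ entries. Puncturing lowers this cost by computing only a random fraction $\varepsilon$ of them. Choosing $\varepsilon$ raises two questions: (i) at which level does the method stop working, and (ii) how variable is its output, especially near that level?

Question (i) was answered in [1], which gives a deterministic equivalent for the resolvent, a phase transition threshold, and the almost sure limits of the dominant eigenvalue and alignment. The analysis was then extended to finite-rank signals with punctured data [2], to sparsified and quantized kernels [3], and to banded masks [4]. These are first-order results and, to our knowledge, Question (ii) has remained open.

Without a mask, the answer is known, both for eigenvalues [5, 6, 7, 8] and, in closely related spiked models, for eigenvectors [9, 10, 11]. Recent fluctuation results cover missing data [12], Gram matrices of vectors with dependent coordinates [13], and finite-rank deformations of matrices with a variance profile [14]. The punctured kernel is not a Gram matrix, is not orthogonally invariant, and has dependent entries. Conditionally on the data its entries are independent. But their variances then violate the flatness hypothesis of the edge universality theorem of [15], and their mean contains a possibly critical spike.

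Keeping the model and hypotheses of [1], this article:

- makes the deterministic equivalent of [1] quantitative, down to distance $n^{-2/3}$ from the right edge of the spectrum;
- gives the limiting laws of the dominant eigenvalue and alignment below, inside and above the critical window, with no gap between the regimes;
- deduces a calibrated test for the presence of two classes, and the eigenvalue fluctuations of punctured PCA.

Section 2 sets up the model. Section 3 states the results, Section 4 applies them, and Section 5 proves them. Section 6 discusses what remains open.

## 2. MODEL AND PROBLEM SETTING

Let
$$X=Z+\sqrt n\,\mu v^{\mathsf T}\in\mathbb R^{p\times n},\qquad K=\tfrac1pX^{\mathsf T}X,\qquad S=K\odot B .$$
Here $Z$ has i.i.d. $\mathcal N(0,1)$ entries, and $\mu,v$ are deterministic with $\|v\|=1$ and $\sqrt n\max_iv_i^2\to0$. The mask $B$ is symmetric and independent of $Z$. Its entries above the diagonal are i.i.d. $\mathrm{Bern}(\varepsilon)$, and $B_{ii}=b\in\{0,1\}$.

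Put $c=p/n$ and $\ell=\|\mu\|^2$. The triple $(\varepsilon,c,\ell)$ may depend on $n$, within a compact subset of $(0,1)\times(0,\infty)\times[0,\infty)$. All quantities below are evaluated at these finite-$n$ values. We study the largest eigenvalue $\hat\lambda$ of $S$, its unit eigenvector $\hat v$, and the alignment $\hat\zeta=(\hat v^{\mathsf T}v)^2$.

Let $\sigma^2=\varepsilon(1-\varepsilon)/c$. The bulk spectrum is described by the measure $\nu$ whose Stieltjes transform $m(z)=\int(x-z)^{-1}\nu(dx)$ solves
$$z=b-\varepsilon-\frac1m+\frac{\varepsilon c}{c+\varepsilon m}-\sigma^2m. \tag{1}$$
This is a rearrangement of Equation (3) of [1]. Define
$$\theta(x)=\frac{\varepsilon(1+x)}c,\qquad \lambda(x)=b+\theta(x)+\frac\varepsilon x+\frac{1-\varepsilon}{1+x},\qquad \rho(x)=1-\frac c{x^2}-\frac{c(1-\varepsilon)}{\varepsilon(1+x)^2}.$$
Note that $\lambda'=\varepsilon\rho/c$. Without an argument, $\theta,\lambda,\rho$ are evaluated at $\ell$, and $\zeta=\ell\rho/(1+\ell)$. The threshold $\Gamma>\sqrt c$ is the unique positive zero of $\rho$, and $E_+=\lambda(\Gamma)$ is the right edge of $\nu$.

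In this notation, Theorem 3.2 of [1] says that $(\hat\lambda,\hat\zeta)$ tends to $(\lambda,\zeta)$ for fixed $\ell>\Gamma$, and to $(E_+,0)$ otherwise. The finer scales are
$$\gamma^3=\frac{c^2}{\varepsilon^2(1+\Gamma)^4}\Big(\frac{\varepsilon}{\Gamma^3}+\frac{1-\varepsilon}{(1+\Gamma)^3}\Big)^{-1},\qquad \eta_0=\frac1{\gamma n^{2/3}},\qquad \Theta_n=\frac{c\,n^{1/3}(\ell-\Gamma)}{\gamma\varepsilon(1+\Gamma)(1+\ell)}.$$

An event has *overwhelming probability* if its complement has probability $O(n^{-k})$ for every $k$. We write $x\prec y$, or $x=O_\prec(y)$, if for every $\delta>0$ the bound $|x|\le n^\delta y$ holds with overwhelming probability, uniformly in the parameters.

## 3. MAIN RESULTS

### 3.1. Deterministic equivalent at the edge of the spectrum

Let $Q(z)=(S-z)^{-1}$. Its deterministic equivalent in [1] is
$$\bar Q(z)=m(z)I-\frac{\varepsilon\ell}{c}\,\frac{m(z)^2}{1+\theta m(z)}\,vv^{\mathsf T}.$$
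For any large constant $C_0$, set
$$\mathcal D=\{z=E+i\eta:\ E_+\le E\le C_0,\ \eta_0\le\eta\le C_0\},\qquad \Psi(z)=n^{-1/2}|z-E_+|^{-1/4}.$$

**Theorem 3.1** (Local deterministic equivalent). *Fix $\delta>0$. Uniformly over deterministic unit vectors $a,a'$ and over $z\in\mathcal D$ with $|1+\theta m(z)|\ge n^\delta\Psi(z)$,*
$$a^{\mathsf T}\big(Q(z)-\bar Q(z)\big)a'\prec\frac{\Psi(z)}{|1+\theta m(z)|^2}.$$

### 3.2. Phase transition, dominant eigenvalue and eigenvector

Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy$_1$ point process, the edge limit of the Gaussian orthogonal ensemble (GOE). Thus $\mathfrak a_1$ has the Tracy–Widom law. Let $\chi_1,\chi_2,\dots$ be i.i.d. $\mathcal N(0,1)$, independent of this process, and define
$$s(w)=\lim_{R\to\infty}\Big[\sqrt{iR}+\sum_k\Big(\frac1{\mathfrak a_k-w}-\frac1{\mathfrak a_k-iR}\Big)\Big],\qquad f(w)=s(w)+\sum_k\frac{\chi_k^2-1}{\mathfrak a_k-w}. \tag{2}$$
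Section 5.4 shows that the limit exists in probability and that $f$ is an increasing bijection from $(\mathfrak a_1,\infty)$ onto $\mathbb R$. Let $\mathcal T$ be its inverse. This construction is that of the Airy–Green function and transition process of [8], with a different regularization of the series.

**Theorem 3.2** (Fluctuations across the transition). *Under the assumptions of Section 2, the following limits hold in distribution.*

*(i) If $\Theta_n\to-\infty$, then*
$$\Big(\frac{\hat\lambda-E_+}{\eta_0},\ \frac{n\hat\zeta}{\varsigma_-^2}\Big)\Rightarrow(\mathfrak a_1,\chi_1^2),\qquad \varsigma_-^2=\frac1{1+\ell}\Big(1+\frac{\ell(1+\Gamma)^2}{(\Gamma-\ell)^2}\Big).$$

*(ii) If $\Theta_n\to\Theta\in\mathbb R$, then*
$$\Big(\frac{\hat\lambda-E_+}{\eta_0},\ \frac{\gamma^2\varepsilon^2(1+\Gamma)^3}{c^2\Gamma}\,n^{1/3}\hat\zeta\Big)\Rightarrow\big(\mathcal T(\Theta),\mathcal T'(\Theta)\big).$$

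*(iii) If $\Theta_n\to+\infty$, then*
$$\frac{\sqrt n\,(\hat\lambda-\lambda)}{\theta\sqrt{2(\rho-\zeta^2)}}\Rightarrow\mathcal N(0,1),\qquad \frac{\sqrt n\,(\hat\zeta-\zeta)}{\zeta\,\varsigma_+}\Rightarrow\mathcal N(0,1).$$
*Here, with $T(x)=\theta/(\lambda-x)$ and $\vartheta=2\rho^2\int T^3d\nu$,*
$$\varsigma_+^2=2\operatorname{Var}_\nu(\rho T^2-\vartheta T)+\frac4\ell\operatorname{Var}_\nu(T)+\frac{2(\vartheta-3)^2}{(1+\ell)^2}+4\ell\Big(\frac1\ell+\frac{\vartheta-3}{1+\ell}\Big)^2 .$$

**Remark 1** (Scope). Every sequence of parameters has a subsequence in one of the three cases, and no rate is imposed on the divergence of $\Theta_n$. The moments of $T$ follow by differentiating $m(\lambda(x))=-1/\theta(x)$. For example, $\int Td\nu=1$ and $\int T^2d\nu=1/\rho$. Hence $\varsigma_+^2$ is a rational function of $(\varepsilon,c,\ell)$.

**Remark 2** (The unpunctured case). At $\varepsilon=1$, the expression $2\theta^2(\rho-\zeta^2)$ equals $2c^{-2}(1+2\ell+c)(1-c/\ell^2)$. This is the known variance for the signal-plus-noise model [8, Section 2.3].

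### 3.3. Performance-complexity trade-off

For fixed $c$ and $\ell>\sqrt c$, the equation $\rho=0$ gives the critical density
$$\varepsilon_*=\big[1+(1+\ell)^2(c^{-1}-\ell^{-2})\big]^{-1}.$$
Near it, $\Theta_n$ is comparable to $n^{1/3}(\varepsilon-\varepsilon_*)$. The transition therefore spans of order $n^{5/3}$ kernel evaluations. The alignment has order $n^{-1}(\varepsilon_*-\varepsilon)^{-2}$ before this window, $n^{-1/3}$ inside it, and $\varepsilon-\varepsilon_*$ after it. Only in the last regime are its fluctuations smaller than its size.

## 4. APPLICATIONS

### 4.1. Kernel spectral clustering

When $\sqrt nv\in\{\pm1\}^n$, the data form two classes with means $\pm\mu$. To test $\mu=0$ from $S$, reject when $\hat\lambda>E_++q\eta_0$. By Theorem 3.2, the asymptotic level is $\mathbb P(\mathfrak a_1>q)$, so the test is calibrated by a Tracy–Widom quantile. Its power tends to the level in case (i), to $\mathbb P(\mathcal T(\Theta)>q)$ in case (ii), and to $1$ in case (iii).

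### 4.2. Principal component analysis

Punctured PCA corresponds to an independent $\mu\sim\mathcal N(0,\bar\ell I_p/p)$ [1]. Theorem 3.2 holds along every sequence of values of $\ell$, so we may condition on $\mu$. Replacing $\ell$ by $\bar\ell$ changes $\Theta_n$ by $O_P(n^{-1/6})$. Cases (i) and (ii) thus hold with $\bar\ell$ in place of $\ell$.

In case (iii), $\sqrt n(\ell/\bar\ell-1)$ is asymptotically $\mathcal N(0,2/c)$, and $\ell\lambda'(\ell)=\theta\zeta$. Hence $\sqrt n(\hat\lambda-\lambda(\bar\ell))$ is asymptotically normal with variance $2\theta^2(\rho-\zeta^2+\zeta^2/c)$, evaluated at $\bar\ell$.

## 5. PROOFS OF THE MAIN RESULTS

We compare $S$ with a spiked matrix whose noise is orthogonally invariant. The local law follows the scheme of [16, 17]. The comparison is a Green function interpolation in the tradition of [18, 19], and the edge limit uses random Herglotz functions as in [8, 20].

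The step specific to puncturing is Section 5.3. Given the data, the two models do not have matching entry variances. We remove this mismatch by integrating by parts in the data.

We write $\langle R\rangle=\frac1n\operatorname{tr}R$ and $R_{aa'}=a^{\mathsf T}Ra'$, where an index $i$ stands for $e_i$. Two routine facts are used throughout. By Lipschitz continuity and a net argument, our $\prec$ bounds hold simultaneously in the spectral parameters. They also pass to expectations, since all variables involved have polynomially bounded moments.

### 5.1. An interpolating matrix

Rotate the rows of $X$ so that $\mu=\sqrt\ell\,e_p$. The last row is then $r=g+\sqrt{n\ell}\,v$ with $g\sim\mathcal N(0,I_n)$. The other rows form an independent Gaussian matrix $Y=[y_1,\dots,y_n]$, and $K=K^0+rr^{\mathsf T}/p$ with $K^0=Y^{\mathsf T}Y/p$.

Let $\dot B_{ij}=(B_{ij}-\varepsilon)1_{i\ne j}$. Let $V$ be an independent GOE matrix with off-diagonal variance $1/n$. For $t\in[0,1]$, put
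$$A=\varepsilon K^0,\qquad D=(b-\varepsilon)\operatorname{diag}(K_{ii}-1),$$
$$W_t=\sqrt t\,K\odot\dot B+\sqrt{1-t}\,\sigma V,\qquad H_t=A+tD+W_t .$$
With $u=r/\|r\|$ and $\hat\theta=\varepsilon\|r\|^2/p$, we have exactly
$$S=(b-\varepsilon)I+H_1+\hat\theta uu^{\mathsf T}. \tag{3}$$
We drop $(b-\varepsilon)I$ and translate $z,\nu,\lambda,E_+$ accordingly. Let $G=(H_t-z)^{-1}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H_t$.

Unless stated otherwise, we condition on $r$ in the event of overwhelming probability
$$\|g\|_\infty+|g^{\mathsf T}v|+n^{-1/2}\big|\|g\|^2-n\big|\le\log n.$$
All estimates are uniform on this event. Write $v=\alpha u+\sqrt{1-\alpha^2}\,u'$, where $U=[u,u']$ has orthonormal columns. Then $\hat\theta-\theta$ and $\alpha-\sqrt{\ell/(1+\ell)}$ are $O(n^{-1/2}\log n)$, and
$$\|r\|^2\lesssim n,\qquad |r_i|+\sqrt n(|u_i|+|u_i'|)\lesssim\sqrt n|v_i|+\log n\lesssim n^{1/4}. \tag{4}$$

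**The limiting equation.** Let $m_0(\omega)$ be the Stieltjes transform solving $\omega=-1/m_0+\varepsilon c/(c+\varepsilon m_0)$. It belongs to a scaled Marčenko–Pastur law with right edge $\omega_0=\varepsilon(1+c^{-1/2})^2$. By (1), $\nu$ is the free convolution of this law with the semicircle law of variance $\sigma^2$. So, with
$$\mathsf z(\omega)=\omega-\sigma^2m_0(\omega),\qquad \omega(z)=z+\sigma^2m(z),$$
we have $m(z)=m_0(\omega(z))$ and $\mathsf z(\omega(z))=z$.

For $x>\sqrt c$, the point $\omega=\varepsilon(1+x)(1/c+1/x)>\omega_0$ has $m_0=-1/\theta(x)$ and $\mathsf z=\lambda(x)$. Hence $\mathsf z$ has a unique critical point $\omega_+>\omega_0$, corresponding to $x=\Gamma$. For a free convolution with a semicircle law, the value at such a critical point is the right edge [21]. With $m_+=-1/\theta(\Gamma)$, Taylor expansion gives
$$\mathsf z(\omega)=E_++\frac{(\omega-\omega_+)^2}{\gamma^3\sigma^4}+O(|\omega-\omega_+|^3),\qquad m(z)=m_++\gamma^{3/2}\sqrt{z-E_+}+O(|z-E_+|). \tag{5}$$

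On $\mathcal D$ we have $\operatorname{Re}m\ge m_+$, so $\operatorname{Re}\omega(z)\ge\omega_+$. On that half-plane, $\sigma^2|m_0'|<1$ except at $\omega_+$. Together with (5), this gives on $\mathcal D$
$$|m|\asymp1,\qquad \operatorname{Im}m\lesssim\eta|z-E_+|^{-1/2},\qquad|\mathsf z'(\omega(z))|\asymp|z-E_+|^{1/2}. \tag{6}$$

Let $M(\omega)=(A-\omega)^{-1}$ and $\mathcal O=\{\operatorname{Re}\omega\ge(\omega_0+\omega_+)/2,\ |\omega|\le3C_0\}$. Let $\mathcal E_{ij}=(K_{ij}^2-1/p)1_{i\ne j}$.

**Lemma 5.1.** *(a) We have*
$$\max_{i\ne j}|K_{ij}|+\|D\|+\|\mathcal E\|+\|\mathcal E\mathbf 1\|_\infty\prec n^{-1/2},\qquad|\operatorname{tr}D|+|\mathbf 1^{\mathsf T}\mathcal E\mathbf 1|\prec1.$$
*(b) With overwhelming probability, $\|A\|\le\omega_0+o(1)$. On a neighbourhood of $\mathcal O$, for unit vectors $a,a'$ independent of $Y$,*
$$\langle M\rangle-m_0\prec n^{-1},\qquad M_{aa'}-m_0a^{\mathsf T}a'\prec n^{-1/2},\qquad (M^2)_{ii}-m_0'\prec n^{-1/2}.$$

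*Proof.* Part (b) is the Marčenko–Pastur law away from the spectrum. It follows from the averaged and isotropic laws of [22] and Cauchy's formula. In (a), the bounds on $K_{ij}$ and $D$ follow from Gaussian concentration and (4).

Define $\mathcal E^0$ like $\mathcal E$, with $K^0$ in place of $K$. For distinct indices, $\mathbb E\mathcal E^0_{ij}=-p^{-2}$, $\mathbb E(\mathcal E^0_{ij})^2=O(n^{-2})$ and $\mathbb E\mathcal E^0_{ij}\mathcal E^0_{ik}=O(n^{-3})$. A row sum therefore has second moment $O(1/n)$, and the total sum has second moment $O(1)$. Gaussian hypercontractivity gives the required bounds on these sums.

For the norm, let $\phi_i=(y_iy_i^{\mathsf T}-I)/p$ and $\mathcal G_{ij}=\operatorname{tr}\phi_i\phi_j$. Then $\mathcal G_{ii}\prec1$ and $\mathcal G_{ij}=\mathcal E^0_{ij}+O_\prec(n^{-3/2})\prec1/n$ for $i\ne j$. In particular $\|\mathcal G\|\prec1$.

Fix an index set $J$ and condition on $(y_j)_{j\notin J}$. The rows of the block $\mathcal G_{J,J^c}$ are independent, with second moment matrix $2p^{-2}\mathcal G_{J^c,J^c}$ and squared norms $\prec1/n$. After truncation, the matrix Chernoff inequality [23] gives $\|\mathcal G_{J,J^c}\|^2\prec1/n$. The off-diagonal part of $\mathcal G$ is four times the average over $J$ of these blocks, padded with zeros. Minkowski's inequality for high moments yields $\|\mathcal E^0\|\prec n^{-1/2}$.

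Finally, $\mathcal E-\mathcal E^0$ has off-diagonal entries $2K^0_{ij}r_ir_j/p+r_i^2r_j^2/p^2$. The first term obeys the three bounds by (4), $\|K^0\|\prec1$ and $\sum_{j\ne i}K^0_{ij}r_j\prec1$. The second obeys them because it is nonnegative with $i$-th row sum $O(r_i^2/n)$. ∎

### 5.2. Local law and proof of Theorem 3.1

We use the following case of [16, Theorem 4.1], which needs no lower bound on the variances.

**Fact A.** *Let $H=\mathbb EH+W$ be real symmetric with $\|\mathbb EH\|\le C$. Suppose $W$ has independent entries up to symmetry and $\mathbb E|\sqrt nW_{ij}|^k\le C_k$ for all $k$. Put $G=(H-z)^{-1}$, $\mathcal S[R]=\mathbb E[WRW]$ for deterministic $R$, and $P=WG+\mathcal S[G]G$. There are constants $C_*,\delta_*>0$ with the following property. Let $|z|\le C$, $\eta\ge1/n$, $1\le\Lambda\le n^{\delta_*}$ and $\psi\gtrsim n^{-1/2}$. If, for deterministic unit vectors,*
$$G_{aa'}\prec\Lambda,\qquad \operatorname{Im}G_{aa}\prec n\eta\psi^2, \tag{7}$$
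*then $P_{aa'}\prec\Lambda^{C_*}\psi$, and $\langle RP\rangle\prec\Lambda^{C_*}\psi^2\|R\|$ for deterministic $R$.*

For $z\in\mathcal D$, the moment bounds may be weakened to $C_kL^k$ with $L=n^{o(1)}$. Indeed, replacing $(H,z)$ by $(H/L,z/L)$ multiplies $G$ by $L$ and leaves $P$ unchanged.

**Proposition 5.2.** *Uniformly in $t\in[0,1]$, $z\in\mathcal D$, and unit vectors $a,a'$ that are functions of $X$,*
$$G_{aa'}-M(\omega(z))_{aa'}\prec\Psi(z),\qquad\langle G\rangle-m\prec n^{-2/3}|z-E_+|^{-1/2},\qquad(\lambda_1-E_+)_+\prec n^{-2/3}.$$

*Proof.* Fix $X$ in an event of overwhelming probability on which Lemma 5.1 holds up to factors $n^{o(1)}$, with coordinate vectors in (b). Then Fact A applies to $H_t$.

*Step 1: an approximate equation.* Assume (7). In this step, $\prec$ also absorbs a fixed power of $\Lambda$. The Ward identity $\|Ga\|^2=\operatorname{Im}G_{aa}/\eta$ gives $\|Ga\|\prec\sqrt n\psi$ and $\|G\|_F\prec n\psi$.

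Let $s_{ij}$ be the variances of the entries of $W_t$, and let $\mathcal E_t=(s_{ij}-\sigma^2/n)_{ij}$. Since $\mathcal E_t=t\varepsilon(1-\varepsilon)\mathcal E+O(1/n)I$, it satisfies the bounds on $\mathcal E$ in Lemma 5.1. Put
$$h=(G_{ii}-\langle G\rangle)_i,\qquad d=\langle G\rangle\mathcal E_t\mathbf 1-t(D_{ii})_i,\qquad d'=\mathcal E_th,\qquad N_{ij}=s_{ij}G_{ij}1_{i\ne j}.$$
Then $\mathcal S[G]-tD=\sigma^2\langle G\rangle I+\operatorname{diag}(d+d')+N$. With $\hat\omega=z+\sigma^2\langle G\rangle$ and $\hat M=M(\hat\omega)$, the identity $(H_t-z)G=I$ becomes
$$G=\hat M+\hat MR+\hat M\operatorname{diag}(d')G,\qquad R=-P+NG+\operatorname{diag}(d)G. \tag{8}$$

Work on the event $\hat\omega\in\mathcal O$. By the net argument, $\hat M$ may be treated as a bounded deterministic matrix in (7) and Fact A.

We have $\|d\|_\infty\prec n^{-1/2}$. Also $(Na)_j\prec1/n$, by (7) applied to the deterministic vector $(ns_{ij}a_i1_{i\ne j})_i$. Hence $R_{aa'}\prec\psi$.

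A first bound on $d'$ is $\|d'\|\le\|\mathcal E_t\|\|h\|\prec1$. The diagonal of the last term in (8) is $(\hat M\odot G)d'$. Bounding absolute row sums by Cauchy–Schwarz gives $\|\hat M\odot G\|\prec\sqrt n\psi$. Since $\hat M_{ii}=m_0(\hat\omega)+O_\prec(n^{-1/2})$, the diagonal of (8) now gives $\|h\|\prec\sqrt n\psi$. Thus $\|d'\|\prec\psi$, and
$$|(\hat M\operatorname{diag}(d')G)_{aa'}|\le\|\hat Ma\|\,\|d'\|\max_i|G_{ia'}|\prec\psi .$$
We conclude that
$$G_{aa'}-\hat M_{aa'}\prec\psi. \tag{9}$$

Next take the trace of (8). We have $\langle\hat MP\rangle\prec\psi^2$ and $\langle\hat MNG\rangle\prec n^{-2}\|G\|_F^2\prec\psi^2$. The remaining error is $\frac1n\sum_i(d_i+d_i')(G\hat M)_{ii}$. By (9), $(G\hat M)_{ii}=m_0'(\hat\omega)+O_\prec(\psi)$. Since $\sum_id_i\prec1$, this error is $\prec n^{-1}+n^{-1/2}\psi$. Therefore
$$\mathsf z(\hat\omega)-z=\sigma^2\big(\langle G\rangle-m_0(\hat\omega)\big)\prec\psi^2. \tag{10}$$

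*Step 2: stability.* Consider a vertical segment of $\mathcal D$ descending from height $C_0$. Suppose that $|\mathsf z(\hat\omega)-z|\le\delta_n=o(1)$ on it whenever $\hat\omega\in\mathcal O$. We claim that on the whole segment
$$\Delta:=|\hat\omega-\omega(z)|\lesssim\delta_n\big(|z-E_+|+\delta_n\big)^{-1/2}. \tag{11}$$
At the top, $\Delta\le2\sigma^2/C_0$, so $\hat\omega\in\mathcal O$. There $|\mathsf z'-1|\le1/2$, which gives $\Delta\le2\delta_n$.

Put $x=|z-E_+|^{1/2}$. By (5) and (6), for a small constant $c_1$,
$$|\mathsf z(\hat\omega)-z|\ge c_1x\Delta\ \text{ if }\Delta\le c_1x,\qquad|\mathsf z(\hat\omega)-z|\ge c_1\Delta^2\ \text{ if }x/c_1\le\Delta\le c_1 .$$
By continuity, the first inequality keeps $\Delta\le\delta_n/(c_1x)$ as long as $c_1^2x^2\ge2\delta_n$. The second keeps $\Delta\lesssim\sqrt{\delta_n}$ afterwards. This proves (11).

*Step 3: iteration.* Suppose $G_{aa'}\prec1$ for $\eta\ge\eta'$, as is trivially true for $\eta'=C_0$. The inequality $|\partial_\eta G_{aa}|\le|G_{aa}|/\eta$ and polarization give $G_{aa'}\prec n^\delta$ for $\eta\ge n^{-\delta}\eta'$. Take $\Lambda=n^\delta$ and $\psi^2=n^{\delta-1/3}$, with $\delta$ small and fixed. Then (9)–(11) restore $G_{aa'}\prec1$ on this larger part of $\mathcal D$. Finitely many steps cover $\mathcal D$.

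Now suppose $G_{aa'}-M(\omega(z))_{aa'}\prec\phi$ on $\mathcal D$, where $n^{-1/3}\le\phi\le1$. By (6), $\operatorname{Im}G_{aa}\prec\sqrt\eta+\phi$, so (7) holds with $\Lambda=1$ and $\psi^2=n^{-1/3}\phi$. Then (9)–(11) improve $\phi$ to $(n^{-1/3}\phi)^{1/2}$. Iteration gives $\phi=n^{-1/3}$. With $\psi=n^{-1/3}$, (10) and (11) give the stated bound on $\langle G\rangle-m$.

*Step 4: the largest eigenvalue.* Consider a symmetric matrix with independent centered entries bounded by $\sigma_*$ and with row variance sums at most $\tilde\sigma^2$. Its norm exceeds $C\tilde\sigma+x$ with probability at most $ne^{-x^2/(C\sigma_*^2)}$ [24]. Applying this to $K\odot\dot B$ shows that $\|H_t\|\le C_0$ with overwhelming probability.

For $E_++n^{\delta-2/3}\le E\le C_0$, Step 3 and (6) give $\operatorname{Im}\langle G(E+i\eta_0)\rangle\prec n^{-1/3-\delta/2}$. An eigenvalue at $E$ would make this quantity at least $\gamma n^{-1/3}$. The bound on $\lambda_1$ follows.

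Finally, let $z^*=E_++i|z-E_+|$. The bound on $\lambda_1$ gives $|\lambda_k-z^*|\prec|\lambda_k-z|$ for all $k$. By Step 3 with a larger $C_0$,
$$\frac{\operatorname{Im}G_{aa}(z)}\eta\prec\frac{\operatorname{Im}G_{aa}(z^*)}{|z-E_+|}\prec n\Psi(z)^2.$$
So (9) holds with $\psi=\Psi(z)$. Since also $\hat\omega-\omega(z)\prec\Psi(z)$, the proof is complete. ∎

Combining this with Lemma 5.1(b), for unit vectors depending only on $r$ we obtain
$$G_{aa'}=m\,a^{\mathsf T}a'+O_\prec(\Psi(z)). \tag{12}$$

*Proof of Theorem 3.1.* By (3), $Q=G-\hat\theta Guu^{\mathsf T}G/(1+\hat\theta G_{uu})$ at $t=1$. By (12), the denominator is $1+\theta m+O_\prec(\Psi)$. Removing the conditioning on $r$, we have
$$\hat\theta(a^{\mathsf T}u)(u^{\mathsf T}a')=\tfrac{\varepsilon\ell}c(a^{\mathsf T}v)(v^{\mathsf T}a')+O_\prec(n^{-1/2}).$$
Inserting this and (12) in the numerator gives the result. ∎

### 5.3. Replacing the mask by Gaussian noise

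Let $\eta_0\le\kappa\lesssim1$ and $\Psi_\kappa=n^{-1/2}\kappa^{-1/4}$. Let $\mathcal A$ consist of $u$, $u'$ and the orthonormal discrete cosine basis, whose entries are at most $\sqrt{2/n}$ in modulus. An *observable of scale $\kappa$ and mass $\mathsf N\ge1$* is a function
$$O(H_t)=\text{const}+\Psi_\kappa^{-1}\operatorname{Re}\int G_{aa'}(z)\,\pi(dz,da,da').$$
Here $\pi$ is a complex measure of total variation at most $\mathsf N$, supported on $a,a'\in\mathcal A$ and on $z\in\mathcal D$ with $|z-E_+|\ge\kappa/2$. Averaging over the cosine basis shows that $\langle G\rangle$ may replace $G_{aa'}$.

**Proposition 5.3.** *Let $\Phi=\varphi(O_1,\dots,O_k)$, where the $O_j$ are such observables and $\varphi$ is a fixed smooth function with bounded derivatives. Then*
$$|\mathbb E\Phi(H_1)-\mathbb E\Phi(H_0)|\lesssim\mathsf N^4\big(\|v\|_4^4/\Psi_\kappa+n^{-1/5}\big).$$

For bounded $\mathsf N$, the right side tends to $0$, since $\|v\|_4^4/\Psi_\kappa\lesssim\sqrt n\max_iv_i^2$.

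*Proof. Step 1: derivatives in the data.* Let $\partial_{ij}$ be the derivative in the symmetric entry $(i,j)$ of $H_t$, and let $L_{ij}=y_j\cdot\nabla_{y_i}$. Up to a matrix not depending on $Y$, we have $H_t=\beta\odot K^0$, where
$$\beta_{ik}=\varepsilon+\sqrt t\dot B_{ik}+t(b-\varepsilon)\delta_{ik}.$$
With $h^{ij}=(\beta_{ik}K^0_{jk})_k$, it follows that
$$L_{ij}H_t=e_i(h^{ij})^{\mathsf T}+h^{ij}e_i^{\mathsf T},\qquad\text{and, for }i\ne j,\qquad L_{ij}^2H_t=2\beta_{ii}K^0_{jj}e_ie_i^{\mathsf T}. \tag{13}$$
Put $\tau_i=\Psi_\kappa+|v_i|$. We claim that, for $a\in\mathcal A$ and $h,h'\in\{e_i,e_j,h^{ij},h^{jj}\}$,
$$G_{hh'}\prec1,\qquad G_{ah}\prec\tau_i+\tau_j. \tag{14}$$

For coordinate vectors this is (4) and (12). The other two vectors depend on the mask, so we pass to a minor. Let $J=\{i,j\}$. Let $\tilde G$ be the resolvent of $H_t$ with rows and columns $J$ deleted, padded with zeros. The Schur complement formulas read
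$$G=\tilde G+G_{\cdot J}G_{JJ}^{-1}G_{J\cdot},\qquad G_{\cdot J}=\big(I_{\cdot J}-\tilde G(H_t)_{\cdot J}\big)G_{JJ}, \tag{15}$$
and $\|G_{JJ}^{-1}\|\prec1$ by (6) and (12). Write $M=M(\omega(z))$. For $h,h'$ that are functions of $X$ with norms $\prec1$, the first formula and Proposition 5.2 give
$$\tilde G_{hh'}\prec1,\qquad\tilde G_{ah}=M_{ah}+O_\prec(\tau_i+\tau_j).$$

Given $X$, the matrix $\tilde G$ is independent of the rows $J$ of $B$ and $V$. These two bounds therefore persist when $h,h'$ also depend on those rows. This covers $h^{ij}$, $h^{jj}$ and the columns of $(H_t)_{\cdot J}$. The second formula in (15) now gives $G_{hJ}\prec1$, and the first transfers both bounds from $\tilde G$ to $G$.

It remains to bound
$$M_{ah^{ij}}=(AMa)_j+t(b-\varepsilon)K^0_{ji}(Ma)_i+\sqrt t\sum_k\dot B_{ik}K^0_{jk}(Ma)_k .$$
Since $AM=I+\omega M$ and $(Ma)_k\prec\tau_k$, the first two terms are $\prec\tau_i+\tau_j$. By Hoeffding's inequality given $X$, the last is
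$$\prec\Big(\sum_k|K^0_{jk}(Ma)_k|^2\Big)^{1/2}\prec\tau_j+n^{-1/2}.$$
The same computation applies to $h^{jj}$. This proves (14).

Apply to $G_{aa'}$ between one and four derivatives, consisting of some $\partial_{ij}$ followed by at most one of $L_{jj}$, $L_{ij}$, $L_{ij}^2$ (the last only for $i\neq j$). By (13), the result is a finite sum of products $G_{ah_1}G_{h_2h_3}\cdots G_{h_la'}$, with vectors as in (14) and coefficients $\prec1$. Each product is $\prec(\tau_i+\tau_j)^2$. By the chain rule, every such derivative of $\Phi$ is
$$\prec\mathsf N^4\,\Xi_{ij},\qquad\Xi_{ij}:=\Psi_\kappa+\sqrt n(v_i^2+v_j^2)\lesssim1. \tag{16}$$

*Step 2: interpolation.* Let $k_2=\varepsilon(1-\varepsilon)$ and $k_3=k_2(1-2\varepsilon)$. Taylor's formula gives, for $i\ne j$,
$$\mathbb E[\dot B_{ij}F(\dot B_{ij})]=k_2\mathbb EF'+\tfrac12k_3\mathbb EF''+O\Big(\sup_{[-\varepsilon,1-\varepsilon]}|F'''|\Big).$$
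Use this for the mask and Gaussian integration by parts for $V$. Since $\sigma^2/n=k_2/p$,
$$\begin{aligned}\frac d{dt}\mathbb E\Phi={}&\sum_i\mathbb E\Big[D_{ii}\partial_{ii}\Phi-\frac{\sigma^2}n\partial_{ii}^2\Phi\Big]\\&+\sum_{i<j}\mathbb E\Big[\frac{k_2}2\Big(K_{ij}^2-\frac1p\Big)\partial_{ij}^2\Phi+\frac{k_3\sqrt t}4K_{ij}^3\partial_{ij}^3\Phi+O\big(K_{ij}^4\sup|\partial_{ij}^4\Phi|\big)\Big].\end{aligned} \tag{17}$$
The supremum is over changes of the entry $(i,j)$ by at most $|K_{ij}|\prec n^{-1/2}$. Such a change multiplies $G_{\cdot J}$ on the right by $I_2+O_\prec(n^{-1/2})$, so (16) still applies.

*Step 3: cancellation.* Gaussian integration by parts in $Y$ gives, for $i\ne j$,
$$\begin{aligned}\mathbb E[(K^0_{ii}-1)F]&=p^{-1}\mathbb E[(L_{ii}-1)F],\\ \mathbb E[K^0_{ij}F]&=p^{-1}\mathbb E[L_{ij}F],\\ \mathbb E[((K^0_{ij})^2-1/p)F]&=p^{-2}\mathbb E[(L_{jj}+L_{ij}^2-1)F],\\ \mathbb E[(K^0_{ij})^3F]&=\mathbb E\big[\big(2p^{-2}K^0_{jj}+p^{-1}(K^0_{ij})^2\big)L_{ij}F\big].\end{aligned}$$
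Insert $K_{ij}=K^0_{ij}+r_ir_j/p$ in (17), and note that $K_{ij}^3-(K^0_{ij})^3\prec n^{-2}|r_ir_j|$. By these identities, (16) and (4), all terms except two contribute
$$\prec\mathsf N^4\Big(\frac1n\sum_i\Xi_{ii}+\frac1{n^2}\sum_{i,j}(1+|r_ir_j|)\Xi_{ij}\Big)\lesssim\mathsf N^4n^{-1/4}.$$

The two exceptions are bounded multiples of
$$p^{-1}\sum_ir_i^2\,\mathbb E\partial_{ii}\Phi\qquad\text{and}\qquad p^{-2}\sum_{i<j}r_i^2r_j^2\,\mathbb E\partial_{ij}^2\Phi.$$
By (4) and (12), with overwhelming probability $|G_{ij}|\lesssim1$ and $|G_{ai}|\lesssim|v_i|+n^\delta\Psi_\kappa$. For small $\delta$, the derivatives in these sums are thus $\lesssim\mathsf N^2\big((v_i^2+v_j^2)/\Psi_\kappa+n^{2\delta}\Psi_\kappa\big)$. By (4), both sums are $\lesssim\mathsf N^2(\|v\|_4^4/\Psi_\kappa+n^{-1/4})$. Integrating over $t$ finishes the proof. ∎

### 5.4. The edge limit

Write $z=E_++\eta_0w$, and set
$$\xi_k=\frac{\lambda_k-E_+}{\eta_0},\qquad s_n(w)=n\eta_0(\langle G\rangle-m_+),\qquad\mathbf f_n(w)=n\eta_0(U^{\mathsf T}GU-m_+I_2).$$
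The functions $s_n$ and $\mathbf f_n$ are Herglotz: they are analytic with nonnegative imaginary part on the upper half-plane $\mathbb C_+$. The representing measure of $s_n$ is $\sum_k\delta_{\xi_k}$.

We use the following case of the edge universality theorem of [15].

**Fact B.** *Let $A$ be deterministic, symmetric and bounded. Let $\mathsf M(z)$ be the solution with positive imaginary part of*
$$-\mathsf M^{-1}=z-A+\sigma^2\langle\mathsf M\rangle+\sigma^2\mathsf M^{\mathsf T}/n.$$
*Suppose the density with Stieltjes transform $\langle\mathsf M\rangle$ behaves as $\tilde\gamma^{3/2}\sqrt{\tilde E-x}/\pi$ at its rightmost edge $\tilde E$, with $\tilde\gamma\asymp1$. Suppose also that $\mathsf M$ is bounded in a fixed neighbourhood of $\tilde E$. Then the variables $\tilde\gamma n^{2/3}(\lambda_k(A+\sigma V)-\tilde E)$ converge to $(\mathfrak a_k)$ in finite-dimensional distributions.*

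To apply it, condition on $Y$ and diagonalize $A$. Let $\tilde\mu$ be the classical convolution of the spectral measure of $A$ with a semicircle law of variance $\sigma^2/n$. The equation for $\mathsf M$ says that $\langle\mathsf M\rangle$ is the transform of the free convolution of $\tilde\mu$ with the semicircle law of variance $\sigma^2$.

By Lemma 5.1(b), $\tilde\mu$ is supported to the left of $\omega_0+o(1)$, and its transform is $m_0+O_\prec(1/n)$ near $\omega_+$. The critical point in (5) is nondegenerate, so $\tilde E=E_++O_\prec(1/n)$ and $\tilde\gamma=\gamma+o(1)$. For $z$ near $\tilde E$, the point $z+\sigma^2\langle\mathsf M\rangle$ stays near $\omega_+$, away from the spectrum of $A$. Thus $\mathsf M$ is bounded there. Hence $(\xi_k)\Rightarrow(\mathfrak a_k)$ at $t=0$.

The points do not determine the additive constant of a Herglotz function. The next lemma fixes it.

**Lemma 5.4.** *Let $t=0$, $\operatorname{Re}w\ge0$, $y=\operatorname{Im}w\ge1$ and $|w|\le n^{1/20}$. Then $\|s_n(w)-\sqrt w\|_{L^2}\lesssim|w|/y^2$.*

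*Proof.* Condition on $Y$ as in Proposition 5.2. Put $P_0=\sigma VG+\sigma^2\langle G\rangle G=P-\sigma^2G^2/n$. By Fact A and the Ward identity, $\langle RP_0\rangle\prec n^{-2/3}\|R\|$ for deterministic $R$. Since $G=\hat M-\hat MP_0$,
$$\mathsf z(\hat\omega)-z=-\sigma^2\langle\hat MP_0\rangle+O_\prec(1/n).$$
Proposition 5.2 gives $\hat\omega-\omega_+=\eta_0w+\sigma^2s_n/(n\eta_0)\prec n^{-1/3+1/40}$. Expand the left side by (5), and replace $\hat M$ by $M_+=M(\omega_+)$. This yields
$$q:=s_n^2-w=-\sigma^2\eta_0^{-1}\langle M_+P_0\rangle+O_\prec(n^{-1/3+3/40}).$$

Gaussian integration by parts in $V$ gives
$$\mathbb E[\langle M_+P_0\rangle\bar q]=-\frac{\sigma^2}{n^2}\mathbb E\big[\bar q\operatorname{tr}(M_+G^2)+4\eta_0\bar s_n\operatorname{tr}(GM_+\bar G^2)\big].$$
Now $\|G\|_F^2=\operatorname{Im}s_n/(\eta_0^2y)$, $\|G\|\le1/(\eta_0y)$ and $n^2\eta_0^3\asymp1$. Therefore
$$\mathbb E|q|^2\lesssim\mathbb E\big[|q||s_n|/y+|s_n|^2/y^2\big]+n^{-1/4}\|q\|_{L^2}.$$
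Using $|s_n|^2\le|q|+|w|$ and Young's inequality, we get $\mathbb E|q|^2\lesssim|w|/y^2$. Finally, $|s_n+\sqrt w|\ge\operatorname{Im}\sqrt w\ge y/(2|w|^{1/2})$. ∎

Let $\boldsymbol\chi_k=(\chi_k,\chi_k')^{\mathsf T}$ be i.i.d. $\mathcal N(0,I_2)$, independent of the eigenvalues, and define
$$\mathbf f(w)=s(w)I_2+\sum_k\frac{\boldsymbol\chi_k\boldsymbol\chi_k^{\mathsf T}-I_2}{\mathfrak a_k-w}.$$

**Proposition 5.5.** *For $t=0$ and for $t=1$, we have $((\xi_k),s_n,\mathbf f_n)\Rightarrow((\mathfrak a_k),s,\mathbf f)$, with locally uniform convergence on $\mathbb C_+$ for the functions.*

*Proof. The case $t=0$.* A sequence of random Herglotz functions that is tight at one point is tight for locally uniform convergence. Along a convergent sequence, the representing measures converge vaguely. By Lemma 5.4, $s_n$ is tight. Any joint subsequential limit $s$ has measure $\sum_k\delta_{\mathfrak a_k}$ and satisfies $\|s(iR)-\sqrt{iR}\|_{L^2}\lesssim1/R$. Its Nevanlinna representation thus has no linear term, and $s$ is given by (2).

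The matrix $H_0$ is orthogonally invariant and independent of $U$. With $\Sigma=\frac1n\sum_{k\le n}\boldsymbol\chi_k\boldsymbol\chi_k^{\mathsf T}=I_2+O_P(n^{-1/2})$, we may therefore write, jointly in $z$,
$$U^{\mathsf T}GU-\langle G\rangle I_2=\Sigma^{-1/2}\Big[\frac1n\sum_{k\le n}(\boldsymbol\chi_k\boldsymbol\chi_k^{\mathsf T}-I_2)\Big(\frac1{\lambda_k-z}-\langle G\rangle\Big)\Big]\Sigma^{-1/2}. \tag{18}$$
Hence
$$\mathbf f_n=s_nI_2+\sum_{k\le n}\frac{\boldsymbol\chi_k\boldsymbol\chi_k^{\mathsf T}-I_2}{\xi_k-w}+o_P(1).$$
The terms with $k>k_0$ have conditional variance at most a constant times
$$\sum_{k>k_0}|\xi_k-w|^{-2}=\frac{\operatorname{Im}s_n(w)}{\operatorname{Im}w}-\sum_{k\le k_0}|\xi_k-w|^{-2}\ \Rightarrow\ \sum_{k>k_0}|\mathfrak a_k-w|^{-2}.$$
This tends to $0$ as $k_0\to\infty$, which proves the claim at $t=0$.

*The case $t=1$.* For fixed $w$ with $\operatorname{Re}w\ge0$ and $\operatorname{Im}w\ge1$, the real and imaginary parts of $s_n(w)$ and of the entries of $\mathbf f_n(w)$ are observables of scale $\eta_0$ and bounded mass. Proposition 5.3, tightness and the identity theorem give $(s_n,\mathbf f_n)\Rightarrow(s,\mathbf f)$. The point processes then converge vaguely. To obtain convergence of the ordered points, it remains to show that $\xi_1$ is tight from above.

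For an integer $R\ge2$, consider the observable of mass $O(n^{1/30})$
$$O_R=\sum_{R\le j\le n^{1/30}}\operatorname{Im}\big[s_n(j+i)-\tfrac12s_n(j+2i)\big]=\sum_{j,k}\frac3{((j-\xi_k)^2+1)((j-\xi_k)^2+4)}.$$
If $\xi_1\in[R,n^{1/30}]$, then $O_R\ge3/10$. If $\xi_1\le R/2$, then $O_R\lesssim\sum_k(R-\xi_k)^{-3}\lesssim\operatorname{Im}s_n(i)/R$.

So $\lim_R\limsup_n\mathbb P(O_R>1/10)=0$ at $t=0$. Apply Proposition 5.3 to a smooth cutoff between $1/10$ and $3/10$. The error is $O(n^{4/30-1/6})\to0$. Since $\xi_1\le n^{1/30}$ with overwhelming probability by Proposition 5.2, tightness follows. ∎

We can now check that $\mathcal T$ is well defined. The function $f=\mathbf f_{11}$ has derivative $\sum_k\chi_k^2(\mathfrak a_k-w)^{-2}$, so it increases from $-\infty$ on $(\mathfrak a_1,\infty)$. For $R>\max(\mathfrak a_1,0)$,
$$f(2R)-f(R)\ge\tfrac18\operatorname{Im}f(iR).$$
Given the points, $\operatorname{Im}f(iR)$ has mean $\operatorname{Im}s(iR)=\sqrt{R/2}+o_P(1)$ and variance at most $2\operatorname{Im}s(iR)/R$. Hence $f$ is almost surely unbounded above.

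### 5.5. Proof of Theorem 3.2 (i) and (ii)

Take $t=1$. By (3) and interlacing, a solution $x>\lambda_1$ of $G_{uu}(x)=-1/\hat\theta$ is the largest eigenvalue of $S$. It is simple, with eigenvector proportional to $G(x)u$. Thus
$$G_{uu}(\hat\lambda)=-\frac1{\hat\theta},\qquad\hat\zeta=\frac{\big(\alpha/\hat\theta-\sqrt{1-\alpha^2}\,G_{uu'}(\hat\lambda)\big)^2}{G_{uu}'(\hat\lambda)}. \tag{19}$$
Write $f_n=[\mathbf f_n]_{11}$, $\tilde f_n=[\mathbf f_n]_{12}$ and $\hat\xi=(\hat\lambda-E_+)/\eta_0$. Since $\Theta_n=n\eta_0(-1/\theta-m_+)$, these equations become
$$f_n(\hat\xi)=\Theta_n+o(1),\qquad n\hat\zeta=\frac{\big(n\eta_0\alpha/\hat\theta-\sqrt{1-\alpha^2}\,\tilde f_n(\hat\xi)\big)^2}{f_n'(\hat\xi)}. \tag{20}$$

By Skorokhod's theorem, we may assume that the convergence in Proposition 5.5 is almost sure. On compact subsets of $\mathbb C\setminus\{\mathfrak a_k\}$, the derivative $\mathbf f_n'$ is eventually bounded by a multiple of $\operatorname{tr}\operatorname{Im}\mathbf f_n(i)$. By Vitali's theorem, the convergence extends to these sets. In particular the residues converge.

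In case (ii), the first equation in (20) therefore has a solution $\hat\xi>\xi_1$ tending to $\mathcal T(\Theta)$. Moreover $f_n'(\hat\xi)\to1/\mathcal T'(\Theta)$ and $\tilde f_n(\hat\xi)=O(1)$. The result follows from
$$\Big(\frac{n\eta_0\alpha}{\hat\theta}\Big)^2\sim\frac{n^{2/3}c^2\Gamma}{\gamma^2\varepsilon^2(1+\Gamma)^3}.$$

In case (i), near $\mathfrak a_1$ we have $f_n=x_n^2/(\xi_1-w)$ and $\tilde f_n=x_nx_n'/(\xi_1-w)$, up to bounded analytic functions. Here $(x_n,x_n')\to(\chi_1,\chi_1')$ after a choice of common sign. Since $\Theta_n\to-\infty$, there is a solution $\hat\xi>\xi_1$ with
$$\hat\xi-\xi_1\sim\frac{x_n^2}{|\Theta_n|},\qquad f_n'(\hat\xi)\sim\frac{\Theta_n^2}{x_n^2},\qquad\tilde f_n(\hat\xi)=\Theta_n\frac{x_n'}{x_n}+O(1).$$
So $\hat\xi\to\mathfrak a_1$. As $n\eta_0/(\theta|\Theta_n|)=(1+\Gamma)/(\Gamma-\ell)$, equation (20) gives
$$\frac{n\hat\zeta}{\varsigma_-^2}=\frac1{\varsigma_-^2(1+\ell)}\Big(\sqrt\ell\,\frac{1+\Gamma}{\Gamma-\ell}\,\chi_1+\chi_1'\Big)^2+o(1).$$
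The leading term is the square of a standard normal variable independent of $\mathfrak a_1$. ∎

### 5.6. Proof of Theorem 3.2 (iii)

Let $\kappa=\lambda-E_+\asymp(\ell-\Gamma)^2$ and $\Psi=\Psi_\kappa$. Then $\kappa/\eta_0\to\infty$, so $\Psi=o(\sqrt\kappa)$ and $n^{-2/3}\kappa^{-1/2}=o(\Psi)$. By (5), $\rho\asymp\sqrt\kappa$ and $\int T^jd\nu\asymp\kappa^{3/2-j}$ for $j\ge2$.

*Step 1: passing to the real point $\lambda$.* At $t=0$, for $z\in\mathcal D$ with $|z-E_+|\asymp\kappa$,
$$\mathbb E|\langle G\rangle-m|\lesssim\kappa/(n\eta^2)+o(\Psi). \tag{21}$$
This follows from Lemma 5.4 and (5) if $\kappa/\eta_0\le n^{1/30}$, and from Proposition 5.2 otherwise.

At $t=0$ we have $\mathbb EU^{\mathsf T}GU=\mathbb E\langle G\rangle I_2$. So the imaginary parts of $\langle G\rangle$ and $U^{\mathsf T}GU$ at $E_++i\kappa$ are $O_P(\sqrt\kappa)$. Proposition 5.3 transfers this bound to $t=1$. For both values of $t$, Proposition 5.5 gives $\lambda_1\le E_++\kappa/4$ with probability tending to one.

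Let $R(z)$ be $\langle G\rangle-m$ or an entry of $U^{\mathsf T}GU-mI_2$. The spectral decomposition now gives
$$\sup_{|z-\lambda|\le\kappa/2}|R'(z)|=O_P(\kappa^{-1/2}). \tag{22}$$
For fixed $j\ge0$, express $\kappa^jR^{(j)}(\lambda)$ by Cauchy's formula on the circle $|z-\lambda|=\kappa/2$. Put $\eta_1=\sqrt{\eta_0\kappa}$. On the arcs where $|\operatorname{Im}z|<\eta_1$, replace $R(z)$ by its value at the nearest endpoint of the arc. By (22), the error is $O_P(\eta_1^2\kappa^{-3/2})=o_P(\Psi)$.

Since $R(\bar z)=\overline{R(z)}$, the modified integral divided by $\Psi$ is an observable of scale $\kappa$ and bounded mass. So finitely many variables $\kappa^jR^{(j)}(\lambda)/\Psi$ have the same limiting joint laws at $t=0$ and $t=1$.

At $t=0$, inserting (21) in the modified integral bounds its mean absolute value by $O(1/(n\eta_1))+o(\Psi)=o(\Psi)$. Hence
$$\kappa^j(\langle G\rangle-m)^{(j)}(\lambda)=o_P(\Psi). \tag{23}$$

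*Step 2: a central limit theorem.* At $t=0$, differentiate (18) at $z=\lambda$ and condition on the eigenvalues. After normalization by $\kappa^j/\Psi$, the coefficients of the independent summands are $O(1/(n\kappa\Psi))=o(1)$. By (23), their covariances may be computed with $\nu$, and they are bounded. Lindeberg's theorem applies along subsequences on which these covariances converge. Step 1 transfers the conclusion to $t=1$.

Thus $\kappa^jR^{(j)}(\lambda)=O_P(\Psi)$ for each $j$. Moreover, define
$$N_1=\sqrt n\big(-\theta G_{uu}(\lambda)-1\big),\qquad N_2=\sqrt n\big(\theta^2G'_{uu}(\lambda)-1/\rho\big),\qquad N_3=\sqrt n\,\theta G_{uu'}(\lambda).$$
Then $\kappa^{1/4}(N_1,\kappa N_2,N_3)$ is asymptotically centered Gaussian. In the approximating law, $xN_1+yN_2$ has variance $2\operatorname{Var}_\nu(xT+yT^2)$, and $N_3$ is independent of $(N_1,N_2)$ with variance $\operatorname{Var}_\nu(T)$.

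This holds uniformly in $r$, so we may remove the conditioning. The variables $g_1=(\|g\|^2-n)/\sqrt{2n}$ and $g_2=g^{\mathsf T}v$ are asymptotically independent standard normals, independent of $(N_1,N_2,N_3)$. By direct computation,
$$N_0:=\sqrt n\Big(\frac{\hat\theta}\theta-1\Big)=\frac{\sqrt2g_1+2\sqrt\ell g_2}{1+\ell},\qquad\sqrt n\Big(\frac{(1+\ell)\alpha^2}\ell-1\Big)=\frac{2g_2}{\sqrt\ell}-N_0+o_P(1).$$

*Step 3: linearization.* By Step 2, (22) and Cauchy's estimates, within distance $o(\kappa)$ of $\lambda$ we have
$$G_{uu}'=m'(\lambda)(1+o_P(1)),\qquad G_{uu}''=m''(\lambda)(1+o_P(1)),\qquad G_{uu'}'=o_P(\kappa^{-1/2}).$$
Also $G_{uu}(\lambda)+1/\hat\theta=O_P(\Psi)$. So the first equation in (19) has a solution at distance $O_P(\Psi\sqrt\kappa)=o_P(\kappa)$ from $\lambda$. Using $\theta^2m'(\lambda)=1/\rho$ and $\theta^3m''(\lambda)=-2\int T^3d\nu$, expansion of (19) gives
$$\sqrt n(\hat\lambda-\lambda)=\theta\rho(N_1+N_0)+o_P(\kappa^{1/4}),$$
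$$\sqrt n\Big(\frac{\hat\zeta}\zeta-1\Big)=\frac2{\sqrt\ell}(g_2-N_3)+(\vartheta-3)N_0+\vartheta N_1-\rho N_2+o_P(\kappa^{-3/4}).$$
The first leading term has asymptotic variance
$$\theta^2\rho^2\Big(\frac2\rho-2+\frac{2+4\ell}{(1+\ell)^2}\Big)=2\theta^2(\rho-\zeta^2)\asymp\kappa^{1/2}.$$

The second has asymptotic variance $\varsigma_+^2$, so it remains to check that $\varsigma_+^2\gtrsim\kappa^{-3/2}$. For $\kappa$ bounded below, this follows from $\operatorname{Var}_\nu(T)=1/\rho-1\ge c/\ell^2$.

For small $\kappa$, consider the ranges $E_+-x\in[\kappa,2\kappa]$ and $E_+-x\in[4\kappa,5\kappa]$. Each has $\nu$-mass $\asymp\kappa^{3/2}$, and on at least one of them $|T-\vartheta/\rho|\gtrsim1/\kappa$. Hence $\rho T^2-\vartheta T$ has second moment $\gtrsim\kappa^{-3/2}$. Its squared mean is only $(1-\vartheta)^2=O(\kappa^{-1})$. Both remainders are therefore negligible. ∎

## 6. CONCLUSION AND DISCUSSION

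Bernoulli puncturing moves the threshold and changes the scaling constants, but the limiting laws remain those of the classical spiked models. The reason is Proposition 5.3: at the right edge and beyond it, the mask can be replaced by an independent GOE matrix of variance $\varepsilon(1-\varepsilon)/c$, added to $\varepsilon K$.

The results concern Gaussian noise, one signal direction, and densities $\varepsilon$ bounded away from $0$ and $1$. Non-Gaussian data would require a substitute for the integrations by parts in Section 5.3. It also remains to determine how fast $\varepsilon$ may vanish before the randomness of the mask changes the limiting laws.

## 7. REFERENCES

[1] T. Zarrouk, R. Couillet, F. Chatelain, and N. Le Bihan, "Performance-complexity trade-off in large dimensional statistics," in *IEEE MLSP*, 2020.

[2] R. Couillet, F. Chatelain, and N. Le Bihan, "Two-way kernel matrix puncturing: towards resource-efficient PCA and spectral clustering," in *ICML*, 2021.

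[3] Z. Liao, R. Couillet, and M. W. Mahoney, "Sparse quantized spectral clustering," in *ICLR*, 2021.

[4] H. Lebeau, R. Couillet, and F. Chatelain, "A random matrix analysis of data stream clustering: coping with limited memory resources," in *ICML*, 2022.

[5] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

[6] D. Paul, "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model," *Statist. Sinica*, vol. 17, 2007.

[7] A. Bloemendal and B. Virág, "Limits of spiked random matrices I," *Probab. Theory Related Fields*, vol. 156, 2013.

[8] A. Bykhovskaya, V. Gorin, and S. Sodin, "How weak are weak factors? Uniform inference for signal strength in signal plus noise models," arXiv:2507.18554.

[9] A. Bloemendal, A. Knowles, H.-T. Yau, and J. Yin, "On the principal components of sample covariance matrices," *Probab. Theory Related Fields*, vol. 164, 2016.

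[10] Z. Bao and D. Wang, "Eigenvector distribution in the critical regime of BBP transition," *Probab. Theory Related Fields*, vol. 182, 2022.

[11] Z. Bao, X. Ding, J. Wang, and K. Wang, "Statistical inference for principal components of spiked covariance matrices," *Ann. Statist.*, vol. 50, 2022.

[12] H. Cheng, H. Li, Y. Yin, and Z. Zhang, "Limiting eigen-structure of spiked sample covariance matrices under missing observations," arXiv:2608.09135.

[13] G. Chen and X. Lyu, "Tracy-Widom law for sample covariance matrices under quadratic form concentration," arXiv:2610.41416.

[14] D.-Z. Liu and G. Zou, "Edge universality for inhomogeneous random matrices," arXiv:2508.17838.

[15] J. Alt, L. Erdős, T. Krüger, and D. Schröder, "Correlated random matrices: band rigidity and edge universality," *Ann. Probab.*, vol. 48, 2020. (Fact B is a case of Theorem 2.11 in arXiv:1804.07744.)

[16] L. Erdős, T. Krüger, and D. Schröder, "Random matrices with slow correlation decay," *Forum Math. Sigma*, vol. 7, 2019.

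[17] Y. He, A. Knowles, and R. Rosenthal, "Isotropic self-consistent equations for mean-field random matrices," *Probab. Theory Related Fields*, vol. 171, 2018.

[18] L. Erdős, H.-T. Yau, and J. Yin, "Rigidity of eigenvalues of generalized Wigner matrices," *Adv. Math.*, vol. 229, 2012.

[19] J. O. Lee and K. Schnelli, "Edge universality for deformed Wigner matrices," *Rev. Math. Phys.*, vol. 27, 2015.

[20] M. Aizenman and S. Warzel, "On the ubiquity of the Cauchy distribution in spectral problems," *Probab. Theory Related Fields*, vol. 163, 2015.

[21] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana Univ. Math. J.*, vol. 46, 1997.

[22] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, and J. Yin, "Isotropic local laws for sample covariance and generalized Wigner matrices," *Electron. J. Probab.*, vol. 19, 2014.

[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

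[24] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, 2016.
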